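\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathrm{L}^{2}}
\newcommand{\Hs}{\mathrm{H}^{1}_{0}}
\newcommand{\Hso}{\mathrm{H}^{1}}
\newcommand{\Xd}{X_{\mathrm{d}}}
\newcommand{\D}{\mathfrak{D}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}

\title[Rank-one approach]{Informativity of continuous-time data for stabilization: A rank-one approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Wakaiki on data-driven control.
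The theorem concerns state-input data generated by a continuous-time linear system under process noise whose synthesis operator obeys a known norm bound.
It states that the data are informative for quadratic stabilization exactly when a linear matrix inequality is feasible.
The original proof relies on the matrix $S$-lemma, whereas the present one is self-contained.
First, we test the Lyapunov inequality on rank-one corrections of the true system.
Then we obtain the multiplier as the maximum of a quotient of two quadratic forms.
As in the original theorem, no rank condition or Slater condition is imposed.
We also reprove Wakaiki's characterization of informativity for stabilization for noise-free data.
\end{abstract}

\maketitle

\section{Introduction}

\subsubsection*{Motivation and literature review}
A measured trajectory is usually explained by many systems, and a controller designed from the trajectory alone has to work for all of them.
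Data for which such a controller exists are called informative \cite{Waarde2020}.
For discrete-time data with bounded process noise, informativity for quadratic stabilization was reduced to a linear matrix inequality (LMI) in \cite{Waarde2022,Waarde2023}.
Wakaiki \cite{Wakaiki2025} obtained a derivative-free continuous-time counterpart by replacing data matrices with synthesis operators.
His main result, \cite[Theorem~5.3]{Wakaiki2025}, is Theorem~\ref{thm:noisy} below.

Sufficiency of the LMI follows by substitution, and the difficulty lies in necessity.
Two routes to results of this kind are in use.
The first, taken in \cite{Wakaiki2025}, is the matrix $S$-lemma \cite[Corollary~4.13]{Waarde2023}.
This lemma combines the classical $S$-lemma with a structure theory for quadratic matrix inequalities.
In that theory, a generalized Schur complement locates the center of the solution set, all solutions are parameterized through square roots, pseudoinverses, and contractions, and the image of the solution set under a linear map is computed \cite[Section~3]{Waarde2023}.
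The second route \cite{Bisoffi2022} also parameterizes the consistent systems by contractions, and then applies Petersen's lemma \cite{Petersen1987}.
It assumes that the state-input data have full rank, which Theorem~\ref{thm:noisy} does not.
The recent extensions \cite{Huang2026,Wakaiki2026} to other noise models again invoke the matrix $S$-lemma.

\subsubsection*{Contributions and comparisons}
We prove Theorem~\ref{thm:noisy} under its original hypothesis, namely that the data come from some linear system and some noise in the prescribed class.
The proof has three ingredients, each established in one paragraph.
\begin{enumerate}
\item The trace of the closed-loop matrix shows that directions not excited by the data can be discarded (Lemma~\ref{lem:range}).
\item In the remaining directions, every vector satisfying the noise bound is realized by a consistent system that differs from the true one by an explicit matrix of rank at most one (Lemma~\ref{lem:rankone}).
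\item The multiplier is the maximum of a quotient of quadratic forms. It works globally because a quadratic form with a local maximum is nonpositive (Lemma~\ref{lem:forms}).
\end{enumerate}
The set of consistent systems is never centered or parameterized.
The argument uses no pseudoinverse, square root, Schur complement, or separation theorem, and it quotes no form of the $S$-lemma or of Petersen's lemma.
Rank-deficient data and a zero noise bound need no separate treatment.
Ingredient (i) also shortens the proof of the noise-free result \cite[Theorem~4.1]{Wakaiki2025}, which is Theorem~\ref{thm:exact} below.

Both theorems are due to Wakaiki, and the plan of passing from matrices to vectors before seeking a scalar multiplier comes from \cite{Waarde2022,Waarde2023}.
The simplification lies in how this plan is carried out, chiefly in (ii).
The existence of the system in (ii) also follows from \cite[Corollary~3.6]{Waarde2023}, which rests on the structure theory described above.
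Our construction borrows the familiar device of extending a semidefinite subspace by orthogonality in an indefinite inner product; see \cite{Bognar1974}.
Related rank-one matrices appear in \cite[Lemma~12]{Kaminaga2024}, where they test properties of a solution set, and in \cite[Lemma~5]{Huang2026}, where they interpolate in a centered norm ball.
The statement in (iii) is a classical form of the $S$-lemma going back to Finsler \cite{Finsler1937}; see the survey \cite{Polik2007}.
We claim no priority for it or for the idea of extremizing a quotient.

\subsubsection*{Organization}
Section~\ref{sec:prelim} fixes the setting and proves (i) and (iii).
Section~\ref{sec:exact} deals with noise-free data.
Section~\ref{sec:noisy}, which is independent of Section~\ref{sec:exact}, contains (ii) and the proof of the main theorem.
Section~\ref{sec:conclusion} concludes the paper.

\subsubsection*{Notation}
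All spaces are real.
The symbol $\mathbb{S}^n$ stands for the symmetric $n\times n$ matrices, and $\succ$, $\succeq$ refer to the usual order on them.
For $\tau>0$, the space $\Hs[0,\tau]$ of scalar $\Hso$-functions vanishing at $0$ and $\tau$ carries the inner product $\int_0^\tau\phi'(t)\psi'(t)\,dt$.
If $R$ is a bounded operator from a Hilbert space to $\R^k$, then $R^*$ is its adjoint, $RR^*$ is regarded as a matrix, and we have the orthogonal decomposition
\begin{equation}\label{eq:decomp}
\R^k=\Ran R\oplus\Ker R^*.
\end{equation}
A system $(A,B)\in\R^{n\times n}\times\R^{n\times m}$ is identified with the matrix $Z=\begin{bmatrix}A&B\end{bmatrix}$.

\section{Preliminaries}\label{sec:prelim}
This section recalls the data representation of \cite{Wakaiki2025} and then proves two lemmas of linear algebra.

\subsection{Data and synthesis operators}
Throughout, the data are a fixed pair $\D=(x,u)$ with $x\in\Hso([0,\tau];\R^n)$ and $u\in\Ls([0,\tau];\R^m)$.

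\begin{definition}
The \emph{synthesis operator} of a signal $r\in\Ls([0,\tau];\R^k)$ is the bounded operator
\[
\Hs[0,\tau]\to\R^k,\qquad \phi\mapsto\int_0^\tau\phi(t)r(t)\,dt.
\]
The synthesis operators of $x$ and $u$ are written $X$ and $U$, and we put
\[
\Xd\phi\coloneqq-\int_0^\tau\phi'(t)x(t)\,dt,
\qquad
T\coloneqq\begin{bmatrix}X\\U\end{bmatrix}.
\]
\end{definition}

Since $\phi$ vanishes at both endpoints, integration by parts shows that $\Xd$ is the synthesis operator of $x'$.
Hence, for every system $Z=\begin{bmatrix}A&B\end{bmatrix}$,
\begin{equation}\label{eq:residual}
\Xd-ZT\ \text{ is the synthesis operator of }\ x'-Ax-Bu.
\end{equation}

\subsection{Unexcited directions}
The data cannot distinguish two systems that agree on $\Ran T$.
This restricts the possible feedback gains.
The next lemma corresponds to \cite[Lemma~15]{Waarde2020} and \cite[Lemma~4.2]{Wakaiki2025}, with a trace taking the place of the limiting arguments for eigenvalues used there.

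\begin{lemma}\label{lem:range}
Let $Z_s$ be a system, let $K\in\R^{m\times n}$, and put $J\coloneqq\begin{bmatrix}I_n\\K\end{bmatrix}$.
If $ZJ$ is Hurwitz for every system $Z$ with $ZT=Z_sT$, then $\zeta^\top J=0$ for all $\zeta\in\Ker T^*$.
Equivalently, $\Ran J\subseteq\Ran T$.
\end{lemma}

\begin{proof}
Let $\zeta\in\Ker T^*$.
For every $a\in\R^n$, the system $Z=Z_s+a\zeta^\top$ satisfies $ZT=Z_sT$, and therefore
\[
0>\tr(ZJ)=\tr(Z_sJ)+\zeta^\top Ja.
\]
As $a$ is arbitrary, $\zeta^\top J=0$.
The equivalent formulation follows from \eqref{eq:decomp}.
\end{proof}

\subsection{Pairs of quadratic forms}
The multiplier in the LMI will be supplied by the following classical fact.

\begin{lemma}\label{lem:forms}
Let $p$ and $g$ be quadratic forms on a Euclidean space $E$.
Assume that $p(z)<0$ for every nonzero $z\in E$ with $g(z)\le0$.
Then $p\le\alpha g$ on $E$ for some $\alpha\ge0$.
\end{lemma}

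\begin{proof}
By assumption, $g$ is positive on the compact set $\{z\in E:\|z\|=1,\ p(z)\ge0\}$.
If this set is empty, take $\alpha=0$.
Otherwise, let $\alpha\ge0$ be the maximum of $p/g$ on it, attained at $z_0$, and put $h\coloneqq p-\alpha g$.
Then $h(z_0)=0$.
Moreover, $h(z)\le0$ whenever $g(z)>0$: this is clear if $p(z)<0$, and it follows from maximality and homogeneity if $p(z)\ge0$.
Now let $z\in E$ be arbitrary.
For small $t>0$ we have $g(z_0\pm tz)>0$, and so
\[
2t^2h(z)=h(z_0+tz)+h(z_0-tz)\le0.\qedhere
\]
\end{proof}

\section{Data informativity for stabilization}\label{sec:exact}
We begin with data that contain no noise.
Let $\Sigma_{\D}$ be the set of systems satisfying $x'=Ax+Bu$ a.e.\ on $[0,\tau]$.
An $\Ls$-function with zero synthesis operator vanishes a.e., so \eqref{eq:residual} gives
\begin{equation}\label{eq:exact}
Z\in\Sigma_{\D}\quad\Longleftrightarrow\quad\Xd=ZT.
\end{equation}

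\begin{definition}
We call $\D$ \emph{informative for stabilization} if a single gain $K\in\R^{m\times n}$ makes $A+BK$ Hurwitz for every $(A,B)\in\Sigma_{\D}$.
\end{definition}

\begin{theorem}[{\cite[Theorem~4.1]{Wakaiki2025}}]\label{thm:exact}
If $\Sigma_{\D}$ is nonempty, then the three conditions below are equivalent:
\begin{enumerate}
\item $\D$ is informative for stabilization.
\item $X$ is surjective and has a right inverse $S$ for which $\Xd S$ is Hurwitz.
\item $XX^*$ is invertible, and $F+GH$ is Hurwitz for some $H\in\R^{n\times n}$, where
\[
F\coloneqq\Xd X^*(XX^*)^{-1},\qquad
G\coloneqq\Xd\Xd^*-\Xd X^*(XX^*)^{-1}X\Xd^*.
\]
\end{enumerate}
For any $H$ as in \textup{(iii)}, every system in $\Sigma_{\D}$ is stabilized by
\begin{equation}\label{eq:gain}
K\coloneqq UX^*(XX^*)^{-1}+\big(U\Xd^*-UX^*(XX^*)^{-1}X\Xd^*\big)H.
\end{equation}
\end{theorem}

Once Lemma~\ref{lem:range} is available, the remaining steps are routine, and they follow \cite{Waarde2020,Wakaiki2025}.

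\begin{proof}
Fix $Z_s\in\Sigma_{\D}$, and let $K$ be a gain as in (i).
By \eqref{eq:exact} and Lemma~\ref{lem:range}, each column of $J$ has a preimage under $T$.
These preimages define an operator $S$ with $TS=J$.
Then $XS=I_n$, and $\Xd S=Z_sJ$ is Hurwitz, which is (ii).
Conversely, for any right inverse $S$ of $X$, the gain $K=US$ satisfies
\begin{equation}\label{eq:closed}
A+BK=ZTS=\Xd S\qquad\text{for all }Z\in\Sigma_{\D}.
\end{equation}
Thus (ii) implies (i).

To compare (ii) and (iii), note that $\Ran R=\Ran RR^*$ for every $R$ as in \eqref{eq:decomp}, because $\Ker R^*=\Ker RR^*$.
In particular, $X$ is surjective exactly when $XX^*$ is invertible.
In that case, $\Pi\coloneqq I-X^*(XX^*)^{-1}X$ is the orthogonal projection onto $\Ker X$, and the right inverses of $X$ are the operators
\[
S=X^*(XX^*)^{-1}+\Pi S_0,\qquad S_0\colon\R^n\to\Hs[0,\tau]\ \text{linear}.
\]
They give $\Xd S=F+\Xd\Pi S_0$.
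Since $G=(\Xd\Pi)(\Xd\Pi)^*$ has the same range as $\Xd\Pi$, the matrices $\Xd\Pi S_0$ are precisely the matrices $GH$.
Hence (ii) and (iii) are equivalent.
Finally, the choice $S_0=\Xd^*H$ gives $\Xd S=F+GH$ and makes $US$ equal to \eqref{eq:gain}, so \eqref{eq:closed} proves the last assertion.
\end{proof}

\section{Informativity of noisy data for quadratic stabilization}\label{sec:noisy}
We now come to the main theorem.
After describing the noise model, we state and prove the theorem, and then illustrate the proof with rank-deficient data.

\subsection{Noisy data}
Fix $c\ge0$.
The noise class $\Delta_{\tau,c}$ consists of the signals $w\in\Ls([0,\tau];\R^n)$ whose synthesis operator $W$ satisfies $WW^*\preceq cI_n$.
Let $\Sigma_{\D,c}$ be the set of systems such that $x'=Ax+Bu+w$ a.e.\ on $[0,\tau]$ for some $w\in\Delta_{\tau,c}$.

\begin{assumption}\label{ass:true}
The set $\Sigma_{\D,c}$ contains a system $Z_s=\begin{bmatrix}A_s&B_s\end{bmatrix}$, which we call the true system.
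\end{assumption}

\begin{definition}
We call $\D$ \emph{informative for quadratic stabilization under $\Delta_{\tau,c}$} if some $P\in\mathbb{S}^n$ with $P\succ0$ and some $K\in\R^{m\times n}$ satisfy
\begin{equation}\label{eq:lyap}
(A+BK)P+P(A+BK)^\top\prec0\qquad\text{for all }(A,B)\in\Sigma_{\D,c}.
\end{equation}
\end{definition}

Recall that the Lyapunov inequality \eqref{eq:lyap} with $P\succ0$ forces $A+BK$ to be Hurwitz.
To express consistency with the data, define a quadratic form on $\R^n\times\R^{n+m}$ by
\[
g(v,y)\coloneqq\|\Xd^*v-T^*y\|^2-c\|v\|^2.
\]
For a given system $Z$, the noise must be $x'-Ax-Bu$, whose synthesis operator is $\Xd-ZT$ by \eqref{eq:residual}.
Consequently,
\begin{equation}\label{eq:consistent}
Z\in\Sigma_{\D,c}\quad\Longleftrightarrow\quad g(\xi,Z^\top\xi)\le0\ \text{ for all }\xi\in\R^n.
\end{equation}

\subsection{Characterization via rank-one corrections}

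\begin{theorem}[{\cite[Theorem~5.3]{Wakaiki2025}}]\label{thm:noisy}
Under Assumption~\ref{ass:true}, the two conditions below are equivalent:
\begin{enumerate}
\item $\D$ is informative for quadratic stabilization under $\Delta_{\tau,c}$.
\item The LMI
\begin{equation}\label{eq:LMI}
\begin{bmatrix}
\alpha(\Xd\Xd^*-cI_n)-I_n & -P-\alpha\Xd X^* & -L^\top-\alpha\Xd U^*\\
-P-\alpha X\Xd^* & \alpha XX^* & \alpha XU^*\\
-L-\alpha U\Xd^* & \alpha UX^* & \alpha UU^*
\end{bmatrix}\succeq0
\end{equation}
has a solution $P\in\mathbb{S}^n$, $L\in\R^{m\times n}$, $\alpha\ge0$ with $P\succ0$.
\end{enumerate}
For any such solution, the gain $K\coloneqq LP^{-1}$ makes $A+BK$ Hurwitz for every $(A,B)\in\Sigma_{\D,c}$.
\end{theorem}

The proof takes place on the subspace
\[
E\coloneqq\{(v,y)\in\R^n\times\R^{n+m}: y-Z_s^\top v\in\Ran T\}.
\]
By \eqref{eq:consistent}, $g$ is nonpositive on the graph of $Z^\top$ for each consistent system $Z$.
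The key step is the following converse.

\begin{lemma}\label{lem:rankone}
Under Assumption~\ref{ass:true}, let $z=(v,y)\in E$ satisfy $g(z)\le0$.
Then $y=Z^\top v$ for some $Z\in\Sigma_{\D,c}$.
\end{lemma}

\begin{proof}
Put $\eta\coloneqq y-Z_s^\top v\in\Ran T$.
If $\eta=0$, take $Z=Z_s$.
Otherwise $T^*\eta\ne0$ by \eqref{eq:decomp}.
Let $b$ be the symmetric bilinear form of $g$, and write $\hat\xi\coloneqq(\xi,Z_s^\top\xi)$ for $\xi\in\R^n$, so that $g(\hat\xi)\le0$ by \eqref{eq:consistent}.
Since $z-\hat v=(0,\eta)$,
\[
2b(z,\hat v)=g(z)+g(\hat v)-\|T^*\eta\|^2<0.
\]
We may therefore define $a\in\R^n$ and $Z$ by
\[
a^\top\xi\coloneqq\frac{b(z,\hat\xi)}{b(z,\hat v)}\quad(\xi\in\R^n),
\qquad
Z\coloneqq Z_s+a\eta^\top.
\]
Then $a^\top v=1$, and hence $Z^\top v=y$.
Given $\xi\in\R^n$, put $t\coloneqq a^\top\xi$ and $\omega\coloneqq\xi-tv$.
We have $a^\top\omega=0$, which means both $Z^\top\omega=Z_s^\top\omega$ and $b(z,\hat\omega)=0$.
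It follows that
\[
g(\xi,Z^\top\xi)=g(\hat\omega+tz)=g(\hat\omega)+t^2g(z)\le0.
\]
By \eqref{eq:consistent}, $Z\in\Sigma_{\D,c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
For $P\succ0$ and $L=KP$, put
\[
f(v,y)\coloneqq2y^\top\begin{bmatrix}P\\L\end{bmatrix}v=2y^\top JPv,
\qquad
J=\begin{bmatrix}I_n\\K\end{bmatrix}.
\]
Evaluating the matrix in \eqref{eq:LMI} at the vector $(v,y)$ shows that \eqref{eq:LMI} is the inequality
\begin{equation}\label{eq:scalar}
f(v,y)+\|v\|^2\le\alpha g(v,y)\qquad\text{for all }(v,y)\in\R^n\times\R^{n+m}.
\end{equation}
Moreover, every system $Z=\begin{bmatrix}A&B\end{bmatrix}$ satisfies
\begin{equation}\label{eq:graph}
f(v,Z^\top v)=v^\top\big((A+BK)P+P(A+BK)^\top\big)v.
\end{equation}

Assume (ii), and let $K=LP^{-1}$.
For $Z\in\Sigma_{\D,c}$, \eqref{eq:consistent} and \eqref{eq:scalar} give $f(v,Z^\top v)\le-\|v\|^2$.
By \eqref{eq:graph}, this proves \eqref{eq:lyap}, and with it (i) and the assertion about the gain.

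Assume (i), take $P$ and $K$ as in \eqref{eq:lyap}, and put $L=KP$.
Let $z=(v,y)\in E$ be a unit vector with $g(z)\le0$.
By Lemma~\ref{lem:rankone}, $y=Z^\top v$ for some $Z\in\Sigma_{\D,c}$.
In particular $v\ne0$, so $f(z)<0$ by \eqref{eq:lyap} and \eqref{eq:graph}.
These unit vectors form a compact set.
After multiplying $P$ and $L$ by a large positive number, we thus have $f<-1$ on this set, and hence $f(v,y)+\|v\|^2<0$ there.
Lemma~\ref{lem:forms}, applied to $p(v,y)\coloneqq f(v,y)+\|v\|^2$, gives $\alpha\ge0$ such that the inequality in \eqref{eq:scalar} holds on $E$.

By \eqref{eq:decomp}, an arbitrary $(v,y)$ differs from an element of $E$ by a vector $(0,\zeta)$ with $\zeta\in\Ker T^*$.
Adding such a vector does not change $g$ or $v$.
Nor does it change $f$: every $Z$ with $ZT=Z_sT$ is consistent by \eqref{eq:consistent} and hence stabilized by $K$, so Lemma~\ref{lem:range} gives $\zeta^\top J=0$.
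Therefore \eqref{eq:scalar} holds, which is (ii).
\end{proof}

\begin{remark}
The proof keeps the given gain $K$ and only rescales $P$.
For the resulting pair $(P,L)$, the multiplier from Lemma~\ref{lem:forms} is the smallest nonnegative one, since either it is zero or equality holds in \eqref{eq:scalar} at a point where $g>0$.
\end{remark}

\subsection{Example}
Let $n=m=1$, $x(t)=e^{-t}$, and $u=-2x$.
These data are generated by $(A_s,B_s)=(1,1)$ with zero noise, and they satisfy $\Xd=-X$ and $U=-2X$.
Put $s\coloneqq XX^*>0$ and take $c=s/4$.
Since $\Ran T$ is spanned by $(1,-2)^\top$, Lemma~\ref{lem:range} leaves $K=-2$ as the only candidate.
With $P=3$, $L=-6$, and $\sigma\coloneqq v+y_1-2y_2$, we find
\[
g=s\Big(\sigma^2-\frac{v^2}{4}\Big),\qquad
p=6v\sigma-5v^2,\qquad
\frac{2}{s}\,g-p=2\Big(\sigma-\frac{3v}{2}\Big)^2.
\]
Thus the maximum of $p/g$ over $\{g>0\}$ is $2/s$, attained at $\sigma=3v/2\ne0$, and \eqref{eq:LMI} holds with $\alpha=2/s$.
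The data are informative, although the consistent systems fill the unbounded strip $|1+A-2B|\le1/2$.

\section{Conclusion}\label{sec:conclusion}
For data generated by a linear system with noise in $\Delta_{\tau,c}$, we derived the necessity of Wakaiki's LMI without the matrix $S$-lemma or the structure theory behind it.
The only systems that the proof examines are the true system and its rank-one corrections.
Corrections along unexcited directions constrain the gain, and the other corrections turn the Lyapunov inequality into a comparison of two quadratic forms.
Maximizing their quotient then produces the multiplier.

\end{document}
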